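# CONVERGENCE OF RECURSIVE ADAPTIVE PROCEDURES VIA A LOCAL TEST ON PATHS

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Kushner's convergence theorem for the recursion $X_{n+1}=X_n-a_nQ(X_n,\xi_n)$. Here $Q$ is bounded and continuous, the gains are nonrandom and nonnegative and tend to zero with infinite sum, and the conditional law of the noise given its remote past has a nonrandom limit. Every weak limit of the interpolated iterates then solves the mean differential equation. If the iterates are also bounded in probability, and that equation has a globally asymptotically stable set, they converge to the set in probability, uniformly on finite intervals of interpolated time. The proof tests one nonrandom path at a time, and Kushner's modulus of continuity condition is not needed. His extension to state dependent noise is also proved, with his stability condition on the noise imposed at the current iterate. An example shows that imposing it at each nonrandom point is not enough.

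## 1. Introduction

The aim of this paper is to give an elementary proof of the main result of Kushner [1, Section 4]. That result concerns algorithms of the type studied by Ljung [2], with a bounded continuous update and asymptotically independent noise. It says that the iterates, if bounded in probability, converge in probability to the globally asymptotically stable set of the mean differential equation $\dot x=-A(x)$.

The difficulty is that the noise averages out in $Q(x,\xi_n)$ when $x$ is fixed, while the algorithm evaluates $Q$ at a point which moves and is random. In [1], a weakly convergent subsequence is made to converge w.p.1 by Skorokhod imbedding. The iterates are replaced by their limit, and the limit by a random step function. The resulting errors are controlled by a condition, called (A2) there, of the form $|Q(x,y)-Q(x',y)|\le g(y)\theta(|x-x'|)$, together with tightness of the integrals of $g$ along the noise.

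Later methods meet the difficulty in several ways. The pathwise arguments of [3], [4] use conditions of the same type as (A2). The martingale method [5, Chapter 8] averages conditional expectations over blocks, and then identifies the limiting error as a Lipschitz continuous martingale. The occupation measure method [6] extracts and identifies limits of random measures. The deterministic arguments of [7], [8] start from a condition on the accumulated errors $\sum a_k[Q(X_k,\xi_k)-A(X_k)]$, and verifying that condition is the difficulty just described.

Here we fix a *nonrandom* path $\varphi$, and suppose that the algorithm comes near it with non-vanishing probability. Since $\varphi(t)$ is nonrandom, the ordinary weak law of large numbers applies at that point. One inequality, on one short interval, then gives $\dot\varphi(t)=-A(\varphi(t))$. A finite covering completes the proof. No imbedding, step function approximation, martingale, random measure or Gronwall inequality is used. Convergence in probability is obtained without extracting any subsequence, and (A2) is dropped.

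The pattern is borrowed from Wald's proof of the consistency of maximum likelihood [9]: apply the law of large numbers to a supremum over a small ball, exclude a neighborhood of each wrong candidate, and use compactness. The use of difference quotients resembles the stroboscopic method of averaging [10]. The second moment computation in Step 1 is essentially Kushner's, and the uniform attraction in Step 3 is standard. The contribution is the path test in Step 2, which we have not seen used for this problem.

Section 2 collects the facts needed about path space. Section 3 contains the main theorem and its proof. Section 4, on which the main theorem does not depend, deals with state dependent noise.

## 2. Weak Convergence and Negligible Sets of Paths

Let $C$ be the space of continuous $R^r$ valued functions on $(-\infty,\infty)$, with uniform convergence on finite intervals. It is a complete separable metric space. Fix $M<\infty$, and let $L$ be the set of paths with Lipschitz constant at most $M$. By the Arzelà–Ascoli theorem, each set

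$$L(s,K)=\{\varphi\in L:\ |\varphi(s)|\le K\} \tag{2.1}$$

is compact. Hence a sequence $\{X^n(\cdot)\}$ of random elements of $L$ is tight if $\{X^n(0)\}$ is bounded in probability.

We quote two facts from [11, Chapter 1]. If a subsequence $X^N$ converges weakly to $X$, then $P\{X\in G\}\le\liminf P\{X^N\in G\}$ for open $G$, and $P\{X\in F\}\ge\limsup P\{X^N\in F\}$ for closed $F$. Also, every subsequence of a tight sequence has a weakly convergent subsequence. The second fact is used only in Section 4. A *weak limit* will mean the limit of any weakly convergent subsequence.

Call a Borel set $G\subset C$ *negligible* if $P\{X^n\in G\}\to0$. Call a path *excluded* if it belongs to a negligible open set. Then:

(2.2) A compact set of excluded paths is negligible.

(2.3) W.p.1, a weak limit is not an excluded path.

For (2.2), take a finite subcover. For (2.3), use separability to cover the excluded paths by countably many negligible open sets. Each of these has probability zero under the limit.

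## 3. The Adaptive Algorithm

Let $\{\xi_n\}$ be random vectors in $R^{r'}$. Let the numbers $a_n\ge0$ satisfy $a_n\to0$ and $\sum a_n=\infty$. Let $Q:R^r\times R^{r'}\to R^r$ be continuous, with $|Q|\le M$. The algorithm is

$$X_{n+1}=X_n-a_nQ(X_n,\xi_n),\qquad n\ge0. \tag{3.1}$$

Put $t_n=\sum_{i<n}a_i$ and $m(t)=\max\{n:t_n\le t\}$, with $m(t)=0$ for $t<0$. Let $X^0(\cdot)$ be the piecewise linear path with $X^0(t_n)=X_n$, equal to $X_0$ for $t\le0$. Define

$$X^n(t)=X^0(t_n+t),\qquad \bar X^n(t)=X_{m(t_n+t)},\qquad \xi^n(t)=\xi_{m(t_n+t)}.$$

Then $X^n\in L$, and for $-t_n\le s\le t$,

$$X^n(t)-X^n(s)=-\int_s^tQ(\bar X^n(u),\xi^n(u))\,du. \tag{3.2}$$

Also $|X^n(t)-\bar X^n(t)|\le Ma_{m(t_n+t)}$. This nonrandom bound tends to zero uniformly on finite intervals.

The assumptions carry the labels that they have in [1].

**(A1)** $\sup_nP\{|X_n|\ge K\}\to0$ as $K\to\infty$.

**(A3)** There is a random vector $\xi$ such that, for each bounded continuous $f$,
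$$E[f(\xi_{n+k})\mid\xi_i,\ i\le n]\to Ef(\xi)\quad\text{in probability, as } n,k\to\infty.$$

Define $A(x)=EQ(x,\xi)$. It is continuous, and $|A|\le M$. A *solution* is a differentiable path satisfying

$$\dot\varphi(t)=-A(\varphi(t)),\qquad -\infty<t<\infty. \tag{3.3}$$

Uniqueness is not assumed. The solutions form a shift invariant subset of $L$, which is closed by the integral form of (3.3).

**(A4)** The nonempty closed set $S$ is globally asymptotically stable. That is, $\operatorname{dist}(\varphi(t),S)\to0$ as $t\to\infty$ for each solution; and for each $\epsilon>0$ there is a $\delta>0$ such that any solution with $\operatorname{dist}(\varphi(0),S)<\delta$ has $\operatorname{dist}(\varphi(t),S)<\epsilon$ for all $t\ge0$.

In [1], $S$ is further required to be the zero set of $A$, and to be bounded and connected. Since $\{a_n\}$ is bounded, (A1) implies

$$\sup_{n,t}P\{|X^n(t)|>K\}\to0\quad\text{as }K\to\infty. \tag{3.4}$$

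**Theorem 1.** *(i) Under (A3), each weak limit $X(\cdot)$ of $\{X^n(\cdot)\}$ is a solution w.p.1.*

*(ii) Under (A1), (A3) and (A4), the sequence $\{X^n(\cdot)\}$ is tight, and for each $T>0$ and $\epsilon>0$,*

$$P\Big\{\max_{|t|\le T}\operatorname{dist}(X^n(t),S)\ge\epsilon\Big\}\to0. \tag{3.5}$$

*In particular, $X_n\to S$ in probability, and each weak limit lies in $S$ for all $t$, w.p.1.*

This contains (4.5) and (4.7) of [1]. The remaining formula (4.8) there restates the weak convergence of a subsequence on the Skorokhod space.

**Step 1. The law of large numbers.** For bounded continuous $f$ and $s<t$,

$$\int_s^tf(\xi^n(u))\,du\to(t-s)Ef(\xi)\quad\text{in mean square.} \tag{3.6}$$

We may take $f$ real, with $Ef(\xi)=0$. Fix $u<v$, and put $j=m(t_n+u)$ and $k=m(t_n+v)$. As $n\to\infty$, we have $j\to\infty$. Also $k-j\to\infty$, because $v-u\le(k-j+1)\sup_{i\ge j}a_i$ for large $n$. By (A3),

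$$|Ef(\xi_j)f(\xi_k)|\le\sup|f|\cdot E\big|E[f(\xi_k)\mid\xi_i,\ i\le j]\big|\to0 .$$

The second moment of the integral in (3.6) is twice the integral of $Ef(\xi_j)f(\xi_k)$ over $s<u<v<t$. It tends to zero by bounded convergence.

**Step 2. A path which is not excluded is a solution.** For $x\in R^r$ and $\rho>0$, put

$$w_\rho(y)=\max_{|z-x|\le\rho}|Q(z,y)-Q(x,y)|.$$

This function is bounded and continuous. It tends to zero pointwise as $\rho\to0$, so $Ew_\rho(\xi)\to0$.

Let $\varphi$ be a path which is not excluded, and suppose that $|\varphi(u)-x|<\rho$ on an interval $[s,t]$, $s<t$. We claim that

$$\left|\frac{\varphi(t)-\varphi(s)}{t-s}+A(x)\right|\le Ew_\rho(\xi). \tag{3.7}$$

Take $\delta>0$ so small that $|\varphi(u)-x|\le\rho-2\delta$ on $[s,t]$. Let $G$ be the open set of paths whose maximum distance from $\varphi$ on $[s,t]$ is less than $\delta$. For large $n$, the event $\{X^n\in G\}$ implies that $|\bar X^n(u)-x|\le\rho$ on $[s,t]$. By (3.2), it then implies

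$$\Big|\varphi(t)-\varphi(s)+\int_s^tQ(x,\xi^n(u))\,du\Big|\le2\delta+\int_s^tw_\rho(\xi^n(u))\,du. \tag{3.8}$$

By (3.6), both sides of (3.8) converge in probability to constants. Since $G$ is not negligible, (3.8) holds with a probability which does not tend to zero. So the constants satisfy the same inequality:

$$|\varphi(t)-\varphi(s)+(t-s)A(x)|\le2\delta+(t-s)Ew_\rho(\xi).$$

Letting $\delta\to0$ gives (3.7).

Now fix any time $\sigma$, and take $x=\varphi(\sigma)$. For each $\rho$, (3.7) applies to all sufficiently short intervals with endpoint $\sigma$. Since $Ew_\rho(\xi)\to0$, the derivative $\dot\varphi(\sigma)$ exists and equals $-A(\varphi(\sigma))$. Thus $\varphi$ is a solution, and (i) follows from (2.3).

**Step 3. Convergence to $S$.** Fix $\epsilon$ and $K$, and take $\delta$ from (A4). The solutions in $L(0,K)$ form a compact set. It is covered by the open sets $\{\varphi:\min_{0\le t\le\tau}\operatorname{dist}(\varphi(t),S)<\delta\}$, which increase with $\tau$, and hence by one of them. For that $\tau$, the choice of $\delta$ gives

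$$\operatorname{dist}(\varphi(t),S)<\epsilon\quad\text{for all }t\ge\tau\text{ and all solutions with }|\varphi(0)|\le K. \tag{3.9}$$

Therefore the compact set

$$F=\Big\{\varphi\in L(-T-\tau,K):\ \max_{|t|\le T}\operatorname{dist}(\varphi(t),S)\ge\epsilon\Big\}$$

contains no solution. By Step 2 and (2.2), it is negligible. So the upper limit of the probability in (3.5) is at most $\sup_{n,t}P\{|X^n(t)|>K\}$. Let $K\to\infty$ and use (3.4) to get (3.5).

Tightness follows from (A1) and (2.1). Finally, by (3.5), the open sets $\{\varphi:\max_{|t|\le T}\operatorname{dist}(\varphi(t),S)>\epsilon\}$ have probability zero under any weak limit, so the limit lies in $S$. The proof is complete. ∎

**Remark.** Assumption (A3) entered only through (3.6), which can replace it. Nothing was conditioned on the iterates, so $X_0$ may be random and may depend on the noise in any way.

**The largest bounded invariant set.** A variant is mentioned in [1], in which $S$ is replaced by the set $\Lambda$ of all values of bounded solutions. Theorem 1(ii) holds for $\Lambda$ if (A4) is replaced by this condition: for some $R$, every solution has $\liminf_{t\to\infty}|\varphi(t)|<R$. The condition holds whenever all solutions approach a bounded set. Only (3.9) and the closedness of $\Lambda$ need checking, and the argument is the usual one for dissipative systems [12].

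The covering in Step 3 gives a $\tau_K$ such that each solution with $|\varphi(0)|\le K$ has $|\varphi(t)|<R$ for some $t\in[1,\tau_K]$. Restarting repeatedly with $K=R$ gives $|\varphi(t)|\le R'=R+M\tau_R$ for all $t\ge\tau_K$. By shifting, every bounded solution is bounded by $R'$, so $\Lambda$ is compact.

If (3.9) failed for $\Lambda$, there would be solutions $\varphi_j$ and times $s_j\to\infty$ with $|\varphi_j(0)|\le K$ and $\operatorname{dist}(\varphi_j(s_j),\Lambda)\ge\epsilon$. A subsequence of $\varphi_j(s_j+\cdot)$ would converge to a solution bounded by $R'$ whose value at $0$ is not in $\Lambda$. This is impossible.

## 4. Inputs $\{\xi_n\}$ Which Depend on the Iterates

As in [1, Section 5], let $\xi_{n+1}=h(\xi_n,\psi_n,X_{n+1})$, where $h$ is measurable and $\{\psi_n\}$ is a random sequence. Define the noise with the parameter frozen at $x$ from time $n$ on by

$$\eta^n_0(x)=\xi_n,\qquad\eta^n_{k+1}(x)=h(\eta^n_k(x),\psi_{n+k},x).$$

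In place of (A3), assume the following.

**(A5)** $\{\xi_n\}$ is bounded in probability.

**(A6)** For each nonrandom $x$ there is a random vector $\xi^x$ such that, for each bounded continuous $f$,
$$E[f(\eta^n_{i+k}(x))\mid\eta^n_j(x),\ j\le i]\to Ef(\xi^x)$$
in probability as $i,k\to\infty$, uniformly in $n$. The function $A(x)=EQ(x,\xi^x)$ is continuous.

**(A7)** For each $\delta>0$ there is an $\epsilon>0$ with this property. If $\hat\eta^n_0=\xi_n$ and $\hat\eta^n_{k+1}=h(\hat\eta^n_k,\psi_{n+k},X_n)+e^n_k$, with random errors $|e^n_k|\le\epsilon$, then
$$\limsup_{n\to\infty}\ \max_{0\le k\le m(t_n+1)-n}P\{|\hat\eta^n_k-\eta^n_k(X_n)|\ge\delta\}\le\delta.$$

**(A8)** $|h(y,v,x)-h(y,v,x')|\le\theta(|x-x'|)$, where $\theta(u)\to0$ as $u\to0$.

Condition (A7) differs from its counterpart in [1]. There it is stated for a fixed parameter $x$, but is applied at a random one, namely a value of the limit process. Here it is stated at the random parameter $X_n$. The example below shows that some such change is necessary. The alternative condition (A8′) of [1] is not treated.

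**Theorem 2.** *Assume (A1) and (A5)–(A8), with $A$ as in (A6). Then each weak limit is a solution w.p.1. If (A4) also holds, so do the conclusions of Theorem 1(ii).*

**Proof.** We again use one short interval, but now take expectations. Fix $\Delta\in(0,1]$, and round $X_n$ to a point $Y_n$ of a fixed lattice so that $|Y_n-X_n|\le\Delta$. Write $k=k(u)=m(t_n+u)-n$, and

$$D_n(\Delta)=\frac{X^n(\Delta)-X^n(0)}{\Delta}+A(X_n).$$

By (3.2),

$$
\begin{aligned}
-D_n(\Delta)={}&\frac1\Delta\int_0^\Delta\big[Q(Y_n,\eta^n_k(Y_n))-A(Y_n)\big]du\\
&+\frac1\Delta\int_0^\Delta\big[Q(X_{n+k},\xi_{n+k})-Q(Y_n,\eta^n_k(Y_n))\big]du+\big[A(Y_n)-A(X_n)\big].
\end{aligned}\tag{4.1}
$$

If $Y_n$ is replaced by a nonrandom $x$, the first term tends to zero in mean square. This is Step 1 with (A6) in place of (A3), since $k(u)\to\infty$ and $k(v)-k(u)\to\infty$ for $0<u<v$. By (A1), $Y_n$ lies in a fixed finite set outside an event of arbitrarily small probability. So the first term, which is bounded, tends to zero in the mean.

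For $k\le k(\Delta)$ we have $|X_{n+k}-X_n|\le M\Delta$. Given $\delta$, take $\Delta$ small. Then by (A8), both $\xi_{n+k}$ and $\eta^n_k(Y_n)$ are, for these $k$, perturbed sequences of the kind allowed in (A7). Hence

$$\limsup_{n\to\infty}\max_{k\le k(\Delta)}P\{|\xi_{n+k}-\eta^n_k(Y_n)|\ge2\delta\}\le2\delta .$$

The pairs $(X_n,\xi_n)$ are bounded in probability, and $Q$ and $A$ are bounded and uniformly continuous on compact sets. So the last two terms of (4.1) tend to zero in the mean when $n\to\infty$ and then $\Delta\to0$. Thus

$$\lim_{\Delta\to0}\limsup_{n\to\infty}E|D_n(\Delta)|=0. \tag{4.2}$$

Let $X^N$ converge weakly to $X$, fix $t$, and put $m=m(t_N+t)$. For large $N$, the path $X^N(t+\cdot)$ is uniformly within $Ma_m$ of $X^m(\cdot)$. So (4.2) gives

$$E\left|\frac{X(t+\Delta)-X(t)}{\Delta}+A(X(t))\right|\to0\quad\text{as }\Delta\to0 .$$

The paths of $X$ are Lipschitz, hence absolutely continuous. By Fatou's lemma and Fubini's theorem, w.p.1 they satisfy (3.3) for almost all $t$. Since $A$ is continuous, they are solutions.

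By tightness and the two facts quoted in Section 2, every closed set which contains no solution is therefore negligible. Step 3 now applies without further change. ∎

**An example.** Let $r=r'=1$ and $c(y)=\min(1,\max(0,y))$, and let $V$ be uniform on $[0,1]$. Take $a_n=1/(n+1)$, $X_0=0$, $\xi_0=1+V$, $\psi_n=V$, and

$$Q(x,y)=(1-c(y))\tanh x-c(y-1),\qquad h(y,v,x)=(1-c(|x-v|))\,c(y).$$

Then $X_n=V$ and $\xi_n=1$ for all $n\ge1$. Conditions (A1), (A5), (A8), and (A2) of [1], all hold.

For nonrandom $x$, put $\lambda=c(|x-V|)$, which is positive w.p.1. The map $h(\cdot,V,x)$ fixes $0$ and has Lipschitz constant $1-\lambda$. So (A6) holds with $\xi^x=0$ and $A(x)=\tanh x$, and (A4) holds with $S=\{0\}$.

Errors of size $\epsilon$ move the frozen sequence by at most $\epsilon/\lambda$. For $\delta<1$ and $\epsilon=\delta^2/2$, we have $P\{\epsilon/\lambda\ge\delta\}\le\delta$. Thus (A7) holds with any nonrandom $x$ in place of $X_n$, and with an $\epsilon$ that does not depend on $x$. Yet $X_n$ does not converge to $S$.

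## 5. Conclusions

For a bounded continuous update and noise satisfying (A3), the mean differential equation can be identified by testing nonrandom paths, with a weak law of large numbers as the only probabilistic input. Boundedness in probability and global asymptotic stability then give convergence by a covering argument. For state dependent noise, an estimate on one short interval again suffices under (A1) and (A5)–(A8), where the stability of the noise is required at the random parameter which the algorithm produces.
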